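\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textbf{Why Does One More Attempt Favor a Higher Temperature?}\\
A One-Threshold Proof for Pass@\(k\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best sampling temperature for pass@\(k\) tends to grow with the budget
\(k\). Jeong gave a sufficient condition for this: when the proportional
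effect of temperature on success is weakly larger for harder tasks, a
normalized temperature derivative of pass@\(k\) is nondecreasing in \(k\). That
proof orders a family of tilted task distributions by likelihood ratio and then
applies an association inequality, which is proved with two independent copies
of the task.

We prove the whole theorem, including its exact increment formula, under the
same hypotheses and with neither ingredient. The argument uses one threshold on
the success probability and linearity of expectation, and its computation is a
single line. The same threshold also yields a stronger conclusion. For
continuously differentiable success curves with an integrable derivative bound,
the optimal temperatures are ordered even when the pass@\(k\) curves have
several peaks.
\end{abstract}

\section{Introduction}

A language model that is allowed many attempts at a task is usually best
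sampled at a higher temperature than one that is allowed a single attempt
\cite{chen}. Jeong \cite{jeong} traced this pattern to a condition on how tasks
of different difficulty respond to temperature. The main result there,
Theorem~3.3, has three parts: a normalized derivative of pass@\(k\) is monotone
in the budget, derivative signs are nested across budgets, and each increment
of the normalized derivative is an explicit nonnegative covariance ratio.
Corollary~3.6 then orders the optimal temperatures of single-peaked curves.

The proof in \cite{jeong} passes through two auxiliary results. Its Lemma~3.2
computes the likelihood ratio between the task distributions attached to two
budgets. After a change of measure, Chebyshev's association inequality
supplies the sign, and Appendix~B.1 proves that inequality by symmetrizing over
an independent pair. Our question is:
\begin{quote}
Can the effect of one more attempt be signed task by task, without comparing
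two distributions or two tasks?
\end{quote}
It can. Measure each task's response against the current weighted average, so
that the contributions sum to zero. The positive contributions come from tasks
whose success probability is at most some threshold \(u\), and the negative
ones from tasks whose success probability is at least \(u\). One more attempt
multiplies each contribution by the task's failure probability. Thus positive
contributions keep at least the fraction \(1-u\) of their size, negative ones
keep at most that fraction, and the new sum is nonnegative.

Our contributions are:
\begin{enumerate}
\item a proof of all three parts of Jeong's theorem by this argument, with no
auxiliary lemma and no cited inequality, followed by a proof of the corollary
with no boundary cases (Section~\ref{sec:main});
\item as a by-product, the removal of single-peakedness from the ordering of
optimal temperatures, under somewhat more regularity
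(Section~\ref{sec:global}).
\end{enumerate}

The theorem and its corollary are Jeong's. Subtracting a constant at the point
where an integrand changes sign is a classical device, used for example by
Karlin and Rubin \cite{karlinrubin}. What we observe is that, applied to
adjacent budgets, it gives the entire theorem at once.
Section~\ref{sec:related} compares the argument with the standard
alternatives.

\section{Population pass@k and its normalized derivative}
\label{sec:setup}

We keep the model of \cite{jeong}. A task \(X\) has law \(\mu\), and the
temperature ranges over a compact interval \(I\). Given \(X\), attempts at
temperature \(t\) succeed independently, each with probability \(p_t(X)\).
Population pass@\(k\) is therefore
\[
A_k(t)=\E\bigl[1-(1-p_t(X))^k\bigr].
\]
A dot denotes \(\partial_t\). The \emph{standing assumptions} at an interior
point \(t\) are those of \cite{jeong}: almost surely, \(s\mapsto p_s(X)\) is
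differentiable near \(t\) and \(0<p_t(X)<1\); the derivative \(\dot p_t(X)\) is
integrable; and each \(A_k\) can be differentiated under the expectation.

Fix such a \(t\), and write \(P=p_t(X)\) and \(Q=1-P\). The \emph{conditional
log-success response} \(m=m_t\) is defined by
\[
\E[\dot p_t(X)\mid P]=P\,m(P).
\]
For \(k\geq1\), put
\begin{equation}
Z_k=\E[PQ^{k-1}]>0,
\qquad
S_k=\frac{\E[PQ^{k-1}m(P)]}{Z_k}.
\label{eq:S}
\end{equation}
These expectations, and all those below, are finite because
\(\E|Pm(P)|\leq\E|\dot p_t|<\infty\). Differentiating \(A_k\) and conditioning
on \(P\) shows that \(S_k\) is a normalized derivative:
\begin{equation}
A_k'(t)=k\,\E[Q^{k-1}\dot p_t]=kZ_kS_k.
\label{eq:derivative}
\end{equation}
In the notation of \cite{jeong}, \(S_k=\E_{\nu_k}[m(P)]\), where \(\nu_k\) has
density \(PQ^{k-1}/Z_k\) with respect to \(\mu\). We need \(\nu_k\) only to
state the increment formula in its original form.

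\section{A one-threshold proof}
\label{sec:main}

\begin{assumption}[Nonincreasing response at \(t\)]
\label{ass:response}
Some version of \(m_t\) is nonincreasing on the support \(\Sigma\) of \(P\) in
\((0,1)\).
\end{assumption}

\begin{theorem}[Nested derivative signs; {\cite[Theorem~3.3]{jeong}}]
\label{thm:main}
Let the standing assumptions and Assumption~\ref{ass:response} hold at an
interior point \(t\). Then, for all integers \(\ell>k\geq1\),
\begin{gather}
S_\ell\geq S_k,
\label{eq:order}\\
A_k'(t)\geq0\quad\Longrightarrow\quad A_\ell'(t)\geq0,
\label{eq:nesting}\\
S_{k+1}-S_k=\frac{\Cov_{\nu_k}(m(P),Q)}{\E_{\nu_k}[Q]}\geq0.
\label{eq:increment}
\end{gather}
\end{theorem}

\begin{proof}
Let \(R=PQ^{k-1}(m(P)-S_k)\), so that \(\E R=0\) by \eqref{eq:S}. Let
\(u=\sup\{v\in\Sigma:m(v)>S_k\}\), with \(\sup\emptyset=0\). Since \(m\) is
nonincreasing, almost surely \(R\geq0\) when \(P<u\) and \(R\leq0\) when
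\(P>u\). As \(Q\) and \(u-P\) differ by a constant,
\begin{equation}
\boxed{\;Z_{k+1}(S_{k+1}-S_k)=\E[RQ]=\E[R\,(u-P)]\geq0.\;}
\label{eq:key}
\end{equation}
This holds for every \(k\), which gives \eqref{eq:order} and, by
\eqref{eq:derivative}, \eqref{eq:nesting}. It is also \eqref{eq:increment},
because \(\E[RQ]=Z_k\Cov_{\nu_k}(m(P),Q)\) and \(Z_{k+1}=Z_k\E_{\nu_k}[Q]\) by
definition.
\end{proof}

\begin{remark}[The equality case]
If \(S_{k+1}=S_k\), then \eqref{eq:key} forces \(R=0\) almost surely on
\(\{P\neq u\}\). Since \(R\) has mean zero and is constant on \(\{P=u\}\), it
vanishes almost surely. Hence \((S_k)\) is strictly increasing unless \(m(P)\)
is almost surely constant.
\end{remark}

\begin{definition}[Strict single-peakedness]
Following \cite{jeong}, we call \(A_k\) strictly single-peaked if it has
exactly one maximizer \(t_k\) in \(I\), and its derivative is positive to the
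left of \(t_k\) and negative to the right.
\end{definition}

\begin{corollary}[Ordered optimal temperatures; {\cite[Corollary~3.6]{jeong}}]
\label{cor:argmax}
If the hypotheses of Theorem~\ref{thm:main} hold throughout the interior of
\(I\) and each \(A_k\) is strictly single-peaked, then \(t_\ell\geq t_k\) for
\(\ell>k\).
\end{corollary}

\begin{proof}
Otherwise any \(t\) with \(t_\ell<t<t_k\) is interior and has
\(A_k'(t)>0>A_\ell'(t)\), contradicting \eqref{eq:nesting}.
\end{proof}

\section{Ordered optima without single-peakedness}
\label{sec:global}

The proof of Jeong's results is now complete, and this section is not needed
for it. Nested derivative signs say nothing by themselves about the heights of
separate peaks. The threshold argument, however, works at any level \(c\) in
place of \(S_k\), and this freedom allows distant temperatures to be compared.
We rescale all success probabilities so as to hold pass@\(k\) fixed, and show
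that pass@\((k+1)\) then cannot fall as the temperature rises.

\begin{proposition}[A preference for the higher temperature persists]
\label{prop:global}
Suppose that, almost surely, \(t\mapsto p_t(X)\) is a continuously
differentiable map from \(I\) to \((0,1)\), and that
\(\E\sup_{t\in I}|\dot p_t(X)|<\infty\). Let Assumption~\ref{ass:response} hold
at every interior point. Then, for \(r<s\) in \(I\) and \(\ell>k\geq1\),
\begin{equation}
A_k(s)\geq A_k(r)\quad\Longrightarrow\quad A_\ell(s)\geq A_\ell(r),
\label{eq:global}
\end{equation}
and the same holds with both inequalities strict. In particular, the smallest
and the largest maximizer of \(A_k\) are nondecreasing in \(k\).
\end{proposition}

\begin{proof}
By induction, it suffices to prove both implications for \(\ell=k+1\). For
\(x\geq0\), put \(\phi_1(x)=x\) and \(\phi_j(x)=1-(1-x)_+^j\) for \(j\geq2\).
Define
\[
B_j(t,\lambda)=\E[\phi_j(\lambda p_t(X))],\qquad \lambda>0,
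\]
so that \(B_j(t,1)=A_j(t)\). Each \(\phi_j'\) is bounded and continuous, so
\(B_j\) is continuously differentiable by dominated convergence. Write
\(Q_\lambda=(1-\lambda P)_+\), with the convention \(Q_\lambda^0=1\). Then
\begin{equation}
\partial_tB_j=j\lambda\,\E[PQ_\lambda^{j-1}m_t(P)],
\qquad
\partial_\lambda B_j=j\,\E[PQ_\lambda^{j-1}].
\label{eq:partials}
\end{equation}
The function \(B_k(t,\cdot)\) is nondecreasing, takes every value in \((0,1)\),
and has positive derivative wherever it is below \(1\). Hence there is a unique
\(\lambda(t)>0\) with \(B_k(t,\lambda(t))=A_k(r)\), and \(\lambda(r)=1\). By
the implicit function theorem, \(\lambda\) is continuous on \(I\) and
differentiable in its interior.

At an interior \(t\), set \(\lambda=\lambda(t)\),
\(c=-\lambda'(t)/\lambda(t)\), and \(R=PQ_\lambda^{k-1}(m_t(P)-c)\). By
\eqref{eq:partials}, the derivative of the constant function
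\(B_k(t,\lambda(t))\) equals \(k\lambda\,\E R\), so \(\E R=0\). Take
\(u=\sup\{v\in\Sigma:m_t(v)>c\}\) as before. Then
\[
\frac{1}{(k+1)\lambda}\,\frac{\mathrm d}{\mathrm dt}B_{k+1}(t,\lambda(t))
=\E[RQ_\lambda]
=\E\bigl[R\,\bigl(Q_\lambda-(1-\lambda u)_+\bigr)\bigr]\geq0.
\]
Indeed, both factors in the last expectation are nonnegative for \(P<u\) and
nonpositive for \(P>u\), and the second vanishes at \(P=u\).

If \(A_k(s)\geq A_k(r)\), then \(\lambda(s)\leq1\), and therefore
\[
A_{k+1}(s)\geq B_{k+1}(s,\lambda(s))\geq B_{k+1}(r,\lambda(r))=A_{k+1}(r).
\]
If \(A_k(s)>A_k(r)\), then \(\lambda(s)<1\). The first inequality is then
strict, because \(\phi_{k+1}\) is strictly increasing on \([0,1]\).

Finally, the sets of maximizers are nonempty and compact. Suppose that \(r\)
maximizes \(A_\ell\), that \(s\) maximizes \(A_k\), and that \(r<s\). By
\eqref{eq:global}, \(s\) also maximizes \(A_\ell\). By the strict version,
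\(r\) also maximizes \(A_k\). This orders both the largest and the smallest
maximizers.
\end{proof}

The integrability condition is automatic for a finite benchmark with
continuously differentiable success curves. Curves with several peaks do occur
under the hypotheses. Multiplying every \(p_t(X)\) by a common smooth factor
\(g(t)\in(0,1]\) replaces \(m_t(v)\) by \(m_t(v/g(t))+g'(t)/g(t)\). This
preserves Assumption~\ref{ass:response}, while a strongly oscillating \(g\)
destroys single-peakedness.

\section{Related work and scope of the claims}
\label{sec:related}

\paragraph{The original proof.}
The model, the response condition, identity \eqref{eq:derivative}, and the
statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:argmax} come from
\cite{jeong}. From that common starting point, \cite{jeong} proves a
likelihood-ratio lemma, changes measure from \(\nu_\ell\) to \(\nu_k\), applies
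an association inequality established on a product space, and specializes to
\(\ell=k+1\) for the increment. Equation~\eqref{eq:key} replaces these four
steps. It is written under \(\mu\), involves one task at a time, and gives the
increment together with its sign. The proof of the corollary in \cite{jeong}
distinguishes three positions of \(t_k\); testing a point between the two
maximizers makes that unnecessary.

\paragraph{Classical alternatives.}
Several standard arguments could replace the association inequality in that
proof. Lehmann's monotonicity of expectations \cite{lehmann} and the
sign-change principle of Karlin and Rubin \cite{karlinrubin}, developed further
in \cite{athey}, each lead to \eqref{eq:order}. A self-contained proof along
either route must verify the likelihood-ratio order, prove the general result,
and derive \eqref{eq:increment} separately. We borrow only the sign-change
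device, and for adjacent budgets the multiplier \(1-P\) is affine, so there is
no order to verify.

A closer relative is the folklore proof that \(\Cov(f(U),U)\leq0\) for
nonincreasing \(f\), which averages \((f(U)-f(\E U))(U-\E U)\leq0\). Here it
would follow the reduction to a covariance under \(\nu_k\). It would also
require extending \(m\) to the point \(\E_{\nu_k}[P]\), which for a finite
benchmark typically lies outside \(\Sigma\). Centering the response instead
avoids the extension and makes the reduction and the inequality one
computation.

\paragraph{Level curves.}
Following a level curve to turn a local comparison into a global one, as in
Section~\ref{sec:global}, is the usual route from the Spence--Mirrlees
condition to single crossing. That route, and the passage from single crossing
to ordered maximizers, are found in Milgrom and Shannon \cite{milgromshannon}.
Holding one expected payoff fixed while comparing another also underlies the
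compensated changes in risk of Diamond and Stiglitz \cite{diamondstiglitz}.

\paragraph{Recent work on pass@\(k\).}
Yang \cite{yang} studies crossings between the pass@\(k\) curves of a base
model and a trained model. Liu \cite{liu} bounds the number of such crossings
using the variation-diminishing property of totally positive kernels.
Papagiannis, Grama and Szpankowski \cite{papagiannis} obtain a temperature that
is nondecreasing in the budget in a different model, built on an entropy floor
and a diversity cost. Orly, Shem-Ur and Oz \cite{orly} measure per-task success
curves and compare tuned single temperatures with mixtures.

\paragraph{Priority.}
We know of no earlier proof of Theorem~\ref{thm:main} other than the one in
\cite{jeong}, and of no earlier statement of Proposition~\ref{prop:global}. We
claim the shorter derivation and that proposition. We claim no new general
inequality: the sign in \eqref{eq:increment} is an instance of Chebyshev's
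inequality with one affine factor, which \eqref{eq:key} proves directly.

\section{Limitations and conclusion}

Everything here relies on conditionally independent attempts and exact
verification, and we offer no evidence that real models satisfy
Assumption~\ref{ass:response}. Proposition~\ref{prop:global} asks for more
regularity than Corollary~\ref{cor:argmax}, so it does not formally contain
that corollary. Section~\ref{sec:main} uses only the original hypotheses.

The original proof was already short, and the gain lies in what is no longer
needed. An extra attempt discounts the tasks with above-average response less
than it discounts the others, and that fact alone gives the theorem. For
regular success curves, the same fact shows that the response condition orders
the optimal temperatures with no assumption on the shape of the pass@\(k\)
curves.

\end{document}
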